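# Noncoherent Spatial Modulation: The Degrees-of-Freedom Region and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the degrees-of-freedom (DoF) region of a block-fading uplink in which $K$ users each switch $L$ radio frequency (RF) chains among their antennas and no terminal knows the channel. The result holds for all antenna numbers, all coherence times, and all fading laws with finite differential entropy and second moment. It shows that switching, as used in spatial modulation, can give a larger pre-log than antenna selection, although more channel vectors are unknown. Suppose that every user has a spare antenna, the receiver has more than $KL\ge2$ antennas, and the coherence time exceeds an explicit threshold. Then the lack of channel knowledge costs exactly $K(L+1)$ symbols per block, against $(KL)^2$ for antenna selection. For Rayleigh fading, with two transmit and two receive antennas per chain and coherence time $4KL-2$, we further give a rate bound that holds at every signal-to-noise ratio (SNR). Its offset per chain does not grow with the system size.

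**Index Terms**—Spatial modulation, antenna selection, noncoherent multiple access, degrees of freedom, least-squares detection.

## I. Introduction

In spatial modulation (SM), a transmitter has fewer RF chains than antennas and changes its active antennas from slot to slot [2]. Bereyhi, Asaad, Gäde, Müller and Poor [1] analyze least-squares-based detection for the multiuser uplink with several active antennas per user. They put the advantage of SM over antenna selection at about $H_2(\eta)$ bits per antenna, where $\eta$ is the fraction of active antennas and $H_2$ is the binary entropy. A related comparison is made in [3].

The analysis in [1] gives the channel to the receiver for free. This favors SM, which exposes the channel vectors of all $M$ transmit antennas, whereas antenna selection exposes only $KL$. With coherence time $T$, one pilot slot per antenna scales the two rates by $1-M/T$ and $1-KL/T$, respectively. At high SNR this difference outweighs any bounded number of index bits. One would therefore expect antenna selection to have the best pre-log when the channel must be learned.

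We determine the optimal pre-logs and find that this expectation is false. Two lines of work are relevant.

### A. Noncoherent MIMO Channels

Without an RF constraint, a link with $M$ transmit and $N$ receive antennas has pre-log $\nu(1-\nu/T)$, where $\nu=\min\{M,N,\lfloor T/2\rfloor\}$. This is due to Zheng and Tse [5] for Rayleigh fading and to Ngo, Yang and Guillaud [6] for generic fading. For the uplink, the sum DoF are treated in [7], and the region for two single-antenna users in [8]. Orthogonal pilots are optimal in all these results. Error rates of index modulation with pilot-based channel estimates are studied in [4].

### B. Sparsity and Blind Detection

Sparsity is known to reduce the ambiguity of a matrix factorization to scalings and permutations [10]. The replica method predicts that dictionary learning becomes possible at the parameter-counting bound [11]. Blind receivers have exploited sparse channels [12], [13] and randomly sparsified signals [14]. The dimension of the set of row spaces with a prescribed zero pattern is studied in [15], and balanced sparse generator matrices are constructed in [16].

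In our problem the channel is unstructured, and the hardware limits the sparsity of each user in each slot. The support patterns and the input laws both have to be optimized.

### C. Contributions and Organization

- We determine the DoF region for users with a common number of RF chains (Theorem 1). This includes the case in which the users employ more antennas in total than the receiver has.
- We compare SM with antenna selection (Theorem 2). With spare antennas at both ends and long enough blocks, the cost of not knowing the channel is linear in the number of RF chains instead of quadratic.
- For Rayleigh fading and $T=4KL-2$, with two transmit and two receive antennas per chain, we give a schedule that switches each chain twice per block. It has a least-squares detector and a finite-SNR rate guarantee (Theorem 3).

Section II states the model and Section III the main result. Sections IV and V give the applications, and Section VI concludes. The detailed proofs are in the appendices.

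### D. Notation and Basic Definitions

We write $[K]=\{1,\dots,K\}$, $|\mathbf m|=\sum_k m_k$ and $d(A)=\sum_{k\in A}d_k$. Entropy and differential entropy are $\mathsf H(\cdot)$ and $h(\cdot)$, and $\log$ is the binary logarithm. For positive semidefinite matrices, $\mathbf A\asymp\mathbf B$ means $c^{-1}\mathbf B\preceq\mathbf A\preceq c\mathbf B$, where $c$ depends only on the system dimensions.

## II. Problem Formulation

User $k\in[K]$ has $M_k$ antennas and $L\ge 1$ RF chains. Put $M=\sum_kM_k$ and $\Lambda=KL$. In a block of $T$ slots, a base station with $N$ antennas observes
$$\mathbf Y=\mathbf H\mathbf X+\mathbf Z. \tag{1}$$
The terms satisfy the following conditions.

(a) $\mathbf H\in\mathbb C^{N\times M}$ is drawn independently in each block, with $h(\mathbf H)>-\infty$ and $\mathbb E\|\mathbf H\|_F^2<\infty$. The terminals know its law but not its realization.

(b) $\mathbf X$ stacks the signals $\mathbf X_k\in\mathbb C^{M_k\times T}$. Each user has average energy at most $\rho T$ per block.

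(c) $\mathbf Z$ has independent $\mathcal{CN}(0,1)$ entries, and $\mathbf H,\mathbf X,\mathbf Z$ are independent.

### A. Spatial Modulation

The hardware constraint is that *every column of every $\mathbf X_k$ has at most $L$ nonzero entries*. The supports may carry data, as in [1], or follow a known schedule. *Antenna selection* is the special case in which each user keeps the same $L$ antennas throughout a block.

**Example 1.** Take $K=3$, $L=1$, $M_k=2$, $N=6$ and $T=10$. Antenna selection spends three slots on pilots and delivers $21$ symbols. Consider instead
$$\mathbf X=\begin{bmatrix}
0&*&*&*&*&*&0&0&0&0\\ *&0&0&0&0&0&*&*&*&*\\
0&0&0&*&*&*&*&*&0&0\\ *&*&*&0&0&0&0&0&*&*\\
0&0&0&0&0&*&*&*&*&*\\ *&*&*&*&*&0&0&0&0&0
\end{bmatrix}.$$
Without noise, the receiver learns the row space of $\mathbf X$. For generic entries, the five zeros of a row identify that row within this space, up to a scalar. One reference symbol per row removes the scalar, which leaves $24$ data symbols. The silent slots act as training symbols that occupy no RF chain.

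### B. Performance Measures

For $A\subseteq[K]$, let $\mathbf X_A=(\mathbf X_k)_{k\in A}$. The capacity region $\mathcal C(\rho)$ is the closure of the set of nonnegative rate vectors that satisfy
$$T\sum_{k\in A}R_k\le I(\mathbf X_A;\mathbf Y\mid\mathbf X_{A^c},U)\qquad\text{for all }A\subseteq[K] \tag{2}$$
for some inputs that meet the constraints and are independent given a time-sharing variable $U$ [17].

**Definition 1 (DoF region).** The region $\mathcal D$ is the set of limits of $\mathbf R(\rho)/\log\rho$ as $\rho\to\infty$, where $\mathbf R(\rho)\in\mathcal C(\rho)$.

## III. High-SNR Characterization

The region is built from one polytope for each choice of the numbers of antennas in use.

**Definition 2 (Antenna profile).** A profile is an integer vector $\mathbf m$ with $0\le m_k\le M_k$ and $|\mathbf m|\le T$. For a profile, define
$$b_k(\mathbf m)=\min\{m_k(T-|\mathbf m|),\;LT-m_k\}$$
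and
$$\mathcal P(\mathbf m)=\Big\{\mathbf d\in\mathbb R^K:\ 0\le d_k\le b_k(\mathbf m),\quad \sum_kd_k\le N(T-|\mathbf m|)\Big\}.$$

The term $m_k(T-|\mathbf m|)$ is what orthogonal pilots would give if every antenna had its own chain. The term $LT-m_k$ counts all symbols that the chains can emit, less one per antenna. The sum constraint counts the received dimensions that remain after the unknown channel is accounted for.

**Theorem 1.** *For the model of Section II, and for all $K,L,N,T$ and $M_1,\dots,M_K$,*
$$\mathcal D=\frac1T\,\operatorname{conv}\bigcup_{\mathbf m}\mathcal P(\mathbf m),$$
*where the union is over all profiles.*

*Proof.* For the converse, we split an arbitrary input into layers of power. Each layer has a profile $\mathbf m$ and contributes no more than $\mathcal P(\mathbf m)$ allows. The details are in Appendix A.

For achievability, we start from orthogonal pilots with overfull data slots. We move the excess into the pilot slots in a way that does not lower the Jacobian ranks of $(\mathbf H,\mathbf X)\mapsto\mathbf H\mathbf X$. The details are in Appendix B. ∎

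**Remark 1.** The region is achieved by time sharing among fixed schedules with Gaussian symbols. The gain in pre-log therefore comes from switching itself. Index bits add only a bounded amount per block.

## IV. Application I: SM versus Antenna Selection

Let $M_k=M_{\rm u}\ge L$ for all $k$, as in [1], and let $d_{\rm SM}$ be the largest sum DoF in $\mathcal D$. For antenna selection, the proof of Theorem 1 applies with all $m_k\le L$. It gives the familiar value
$$d_{\rm AS}=\sigma(1-\sigma/T),\qquad \sigma=\min\{\Lambda,N,\lfloor T/2\rfloor\}.$$

**Theorem 2.**

*(a) If $K=1$, then*
$$T d_{\rm SM}=\max_{0\le m\le\min\{M,N,T\}}\min\{m(T-m),\,LT-m\}.$$

*(b) Let $\nu=\min\{M,\lfloor T/2\rfloor\}$. If $N\ge\nu$, then*
$$0\le\min\{\Lambda,\ \nu(1-\nu/T)\}-d_{\rm SM}\le 3/4 .$$

*(c) Let $M_{\rm u}>L$, $N>\Lambda\ge2$ and $n=K(L+1)$. If*
$$T\ge\max\Big\{(L+1)(n-1),\ \frac{n(N-1)}{N-\Lambda}\Big\}, \tag{3}$$
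*then $Td_{\rm SM}=\Lambda T-K(L+1)$, whereas $Td_{\rm AS}=\Lambda T-\Lambda^2$.*

*Proof.* (a) A profile $m>N$ is no better than $m=N$. For $m\le N$ the sum constraint is redundant.

(b) Every $\mathbf d\in\mathcal P(\mathbf m)$ has sum at most $\Lambda T$. Its sum is also at most $|\mathbf m|(T-|\mathbf m|)\le\nu(T-\nu)$.

For the other direction, take $|\mathbf m|=\nu$ with entries that differ by at most one. The sum constraint is then redundant. If $\nu=M$, then $\sum_kb_k=\min\{\nu(T-\nu),\Lambda T-\nu\}$. Otherwise $\nu=\lfloor T/2\rfloor$, and one of two cases occurs:

- All $m_k\ge2L$. Then $\sum_kb_k=\Lambda T-\nu$.
- All $m_k\le2L$. Then $b_k\ge m_k(T/2-1)\ge m_k(T-\nu-3/2)$.

In every case the loss is at most $3\nu/2\le3T/4$.

(c) Take $m_k=L+1$. The first bound in (3) gives $b_k=LT-L-1$. The second gives $T>n$ and $\sum_kb_k\le N(T-n)$.

Now consider any profile, and call $LT-b_k$ the loss of user $k$. A user with $m_k<L$ loses at least $T>n$. If there is no such user, then $|\mathbf m|\ge\Lambda\ge2$. A user with $m_k=L$ then loses at least $L|\mathbf m|\ge L+1$, and a user with $m_k>L$ loses at least $m_k\ge L+1$. Thus the total loss is at least $n$.

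Finally, (3) implies $T\ge2\Lambda$, so $\sigma=\Lambda$. ∎

In part (b), $\Lambda$ is the limit set by the RF chains when the channel is known. The term $\nu(1-\nu/T)$ is the limit set by the unknown channel when every antenna has a chain. SM comes within one DoF of the smaller limit. For example, let $M,N\ge T/2$ with $T$ large. SM then reaches the ceiling of about $T/4$ DoF with $T/4$ chains. Antenna selection gets $3T/16$ from the same chains and needs twice as many to reach the ceiling.

**Example 2.** Example 4 of [1] has $K=10$, $M_{\rm u}=8$, $L=1$ and $N=160$. Condition (3) reads $T\ge38$. At $T=40$ we get $d_{\rm SM}=9.5$ and $d_{\rm AS}=7.5$. One pilot per antenna would not even fit into the block.

**Remark 2.** Data-driven switching also obtains the gain. Let $L=1$, $M_{\rm u}=2$ and $N>K\ge2$. Let each user send Gaussian symbols and select its antenna by a fair data bit in each slot. Then
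$$\liminf_{\rho\to\infty} I(\mathbf X;\mathbf Y)/\log\rho\ge K(T-2)-o(1)\qquad\text{as }T\to\infty .$$
To see this, fix a length that satisfies (3), and take the schedule of Lemma 4 with $m_k=2$. Except with probability exponentially small in $T$, the random schedule contains this one, up to the order of the slots. Each further slot adds at least $K$ to the rank in Lemma 2. Conditioning on the schedule, which is a function of $\mathbf X$, can only lower the mutual information.

## V. Application II: Least-Squares Detection and Finite SNR

A pre-log gain could be offset by a constant that grows quickly with the system size. We rule this out for the schedules that generalize Example 1.

Let $\Lambda\ge2$, $M_k\ge2L$, $N\ge2\Lambda$ and $T=4\Lambda-2$. Use $2\Lambda$ of the receive antennas, and give each RF chain two transmit antennas of its own. Chain $c\in[\Lambda]$ feeds its first antenna in slots $2c,\dots,2c+T/2-1$ modulo $T$, and its second antenna in the other slots. Each antenna sends a known reference symbol in one of its active slots.

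Let $J_i$ consist of the silent slots and the reference slot of antenna $i$. The receiver knows the row $\mathbf x_i$ on $J_i$, so it can compute
$$\mathbf w_i=\operatorname*{argmin}_{\mathbf w}\|\mathbf w\mathbf Y_{J_i}-\mathbf x_{i,J_i}\|^2,\qquad\hat{\mathbf x}_i=\mathbf w_i\mathbf Y. \tag{4}$$

**Theorem 3.** *In this setting, let $\mathbf H$ have independent $\mathcal{CN}(0,1)$ entries. Let the data and reference symbols be independent $\mathcal{CN}(0,\rho/L)$ variables.*

*(a) Without noise, (4) recovers $\mathbf X$ almost surely.*

*(b) For every $\rho>0$, the schedule supports, under optimal decoding, a sum rate of at least*
$$\Lambda\Big[\Big(1-\frac2T\Big)\log(2K\rho)-7\Big]\quad\text{bits per slot.}$$

*Proof.* The Jacobian of the noiseless channel factors into determinants that can be bounded explicitly. See Appendix C. ∎

For comparison, let $N=2\Lambda$. By Jensen's inequality, $\Lambda$ fixed transmit antennas give at most $\Lambda\log(1+2K\rho)$ even if the receiver knows the channel. Without that knowledge their pre-log is below $3\Lambda/4$.

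## VI. Conclusions

When the channel is unknown, an antenna that is silent in known slots helps to identify its own channel while its RF chain sends data elsewhere. Theorem 1 gives the exact value of this effect at high SNR for users with a common number of chains. Unequal numbers of chains and the constant term of the capacity are not settled here.

## Appendix A: Proof of Theorem 1, Converse

All constants depend only on the dimensions and the law of $\mathbf H$. Put $\boldsymbol\Sigma(\lambda)=\mathbf X^{\mathsf H}\mathbf X+\lambda\mathbf I_T$. As in [6, Lemma 1],
$$h(\mathbf Y\mid\mathbf X)=N\,\mathbb E\log\det\boldsymbol\Sigma(1)+O(1). \tag{5}$$
Indeed, for fixed $\mathbf X$ we have $\mathbf Y=[\mathbf H\ \mathbf Z]\,\mathbf O\,\boldsymbol\Sigma(1)^{1/2}$, where $\mathbf O$ has orthonormal columns. Complete $\mathbf O$ to a unitary matrix $[\mathbf O\ \mathbf O']$. The entropies of $[\mathbf H\ \mathbf Z]\mathbf O$ and $[\mathbf H\ \mathbf Z]\mathbf O'$ are bounded above through the second moment, and their sum is at least $h(\mathbf H,\mathbf Z)$. Both are therefore bounded.

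### A. Layers of the Input

Select rows of $\mathbf X$ one at a time, each as far as possible from the span of the earlier ones. Continue while the squared distance exceeds one. Call the selected rows *pivots*, and let $\pi_1\ge\dots\ge\pi_{\bar r}$ be their squared distances. Put
$$\pi_{\bar r+1}=1,\qquad \ell_r=\log(\pi_r/\pi_{r+1}).$$
Let $\mathbf X^{(r)}$ contain the first $r$ pivots. Let the profile $\mathbf m^{(r)}$ count how many of them belong to each user.

Let $\mathbf v_1,\mathbf v_2,\dots$ be the Gram–Schmidt orthonormalization of the pivots. By the greedy choice, every row of $\mathbf X$ equals $\sum_{s\le r}\beta_s\sqrt{\pi_s}\,\mathbf v_s$ with $|\beta_s|\le1$, plus a residual of squared norm at most $\pi_{r+1}$. For the first $r$ pivots, the coefficients form a unit triangular matrix with bounded entries. Its inverse is therefore bounded too. Consequently $\mathbf X^{(r)}\mathbf X^{(r)\mathsf H}\succeq c\,\pi_r\mathbf I_r$ for a constant $c>0$, and for $\lambda\ge\pi_{r+1}$,
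$$\boldsymbol\Sigma(\lambda)\asymp\mathbf X^{(r)\mathsf H}\mathbf X^{(r)}+\lambda\mathbf I\asymp\sum_{s\le r}\pi_s\mathbf v_s^{\mathsf H}\mathbf v_s+\lambda\mathbf I. \tag{6}$$
In particular,
$$\log\det\boldsymbol\Sigma(\pi_r)-\log\det\boldsymbol\Sigma(\pi_{r+1})=(T-r)\ell_r+O(1). \tag{7}$$

Let $G$ record the support of $\mathbf X$, the ordered list of pivot indices, and the integers $\lfloor\ell_r\rfloor$. The power constraint gives
$$\mathbb E\sum_r\ell_r=\mathbb E\log\pi_1\le\log\rho+O(1). \tag{8}$$
A nonnegative integer variable with mean $a$ has entropy at most $\log(e(1+a))$. Hence $\mathsf H(G)=O(\log\log\rho)$.

### B. The Cost of One Layer

Fix $A\subseteq[K]$, and put $w_r=\sum_{k\in A}b_k(\mathbf m^{(r)})$.

**Lemma 1.** *Let $1\le r\le\min\{\bar r,T-1\}$. Suppose that an observer knows $G$, $\mathbf X_{A^c}$ and a matrix $\boldsymbol\Gamma\asymp\boldsymbol\Sigma(\pi_r)$. Then $w_r\lfloor\ell_r\rfloor+O(1)$ further bits suffice to specify a matrix $\boldsymbol\Gamma'\asymp\boldsymbol\Sigma(\pi_{r+1})$.*

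*Proof.* Put $\theta=2^{-\lfloor\ell_r\rfloor}$ and $\mathbf W=\mathbf X^{(r)}\boldsymbol\Gamma^{-1/2}$. By (6) and the lower bound on $\mathbf X^{(r)}\mathbf X^{(r)\mathsf H}$, we have $\mathbf W\mathbf W^{\mathsf H}\asymp\mathbf I_r$. Let $V$ be the row space of $\mathbf W$, with orthogonal projector $\boldsymbol\Pi_V$. Again by (6),
$$\boldsymbol\Sigma(\pi_{r+1})\asymp\mathbf X^{(r)\mathsf H}\mathbf X^{(r)}+\theta\boldsymbol\Gamma\asymp\boldsymbol\Gamma^{1/2}(\boldsymbol\Pi_V+\theta\mathbf I)\boldsymbol\Gamma^{1/2}.$$
If $\|\boldsymbol\Pi_V-\boldsymbol\Pi_{\hat V}\|=O(\sqrt\theta)$, the triangle inequality gives $\boldsymbol\Pi_V+\theta\mathbf I\asymp\boldsymbol\Pi_{\hat V}+\theta\mathbf I$. So it suffices to describe $V$ to accuracy $O(\sqrt\theta)$. We use the fact that a Grassmannian of complex dimension $a$ has a $\sqrt\theta$-net of size $O(\theta^{-a})$.

Write $\mathbf m=\mathbf m^{(r)}$. First consider the users $k\in A$ with $b_k(\mathbf m)=LT-m_k$. If a pivot has support $S$, its row of $\mathbf W$ lies in the known subspace $\mathbb C^S\boldsymbol\Gamma^{-1/2}$. The line that it spans is a point of a projective space of dimension $|S|-1$. Describe each such line to accuracy $\varepsilon\sqrt\theta$, where $\varepsilon$ is a small constant. By the RF constraint, the dimensions for user $k$ add up to at most $LT-m_k$.

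The rows of users outside $A$ are known exactly. Let $V_0$ be the span of these rows and those just described, and write $\dim V_0=r-q$. Since $\mathbf W$ is well conditioned, the observer now has a subspace $\hat V_0$ of the same dimension within $O(\sqrt\theta)$ of $V_0$.

A unitary map within $O(\sqrt\theta)$ of the identity sends $V_0$ to $\hat V_0$. Hence $V$ is within $O(\sqrt\theta)$ of an $r$-dimensional subspace that contains $\hat V_0$. These subspaces form a Grassmannian of dimension $q(T-r)$. This number is the sum of $b_k(\mathbf m)$ over the remaining users of $A$, so the total dimension described is at most $w_r$. ∎

### C. Summing the Layers

For $r<T$,
$$\frac{b_k(\mathbf m^{(r)})}{T-r}=\min\Big\{m_k^{(r)},\ \frac{LT-m_k^{(r)}}{T-r}\Big\}.$$
The fraction on the right is at least one. When $r$ increases by one, its denominator falls by one and its numerator by at most one. Thus $w_r/(T-r)$ is nondecreasing.

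Define
$$f_{\mathbf m}(A)=\min\Big\{\sum_{k\in A}b_k(\mathbf m),\ N(T-|\mathbf m|)\Big\}.$$
By this monotonicity there is an $r_0\le\min\{\bar r,T-1\}$, determined by $G$, such that $f_{\mathbf m^{(r)}}(A)$ equals $w_r$ for $r\le r_0$ and equals $N(T-r)$ for $r>r_0$.

The variable $G$ determines $\pi_1$ up to a constant factor, and $\boldsymbol\Sigma(\pi_1)\asymp\pi_1\mathbf I$. Starting there, apply Lemma 1 for $r=1,\dots,r_0$. There are fewer than $T$ steps, so the constants stay bounded. Let $Q$ consist of $G$ and all the bits used. Then
$$\mathsf H(Q)\le\mathbb E\sum_{r\le r_0}w_r\ell_r+O(\log\log\rho),$$
and $(Q,\mathbf X_{A^c})$ determines a matrix $\boldsymbol\Gamma\asymp\boldsymbol\Sigma(\pi_{r_0+1})$.

Both $\mathbf X\boldsymbol\Gamma^{-1/2}$ and $\boldsymbol\Gamma^{-1/2}$ are bounded, so $\mathbf Y\boldsymbol\Gamma^{-1/2}$ has a bounded second moment. Hence
$$h(\mathbf Y\mid Q,\mathbf X_{A^c})\le N\,\mathbb E\log\det\boldsymbol\Gamma+O(1).$$
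Together with (5) and (7), this gives
$$\begin{aligned}
I(\mathbf X_A;\mathbf Y\mid\mathbf X_{A^c},U)&\le\mathsf H(Q)+h(\mathbf Y\mid Q,\mathbf X_{A^c})-h(\mathbf Y\mid\mathbf X)\\
&\le\mathbb E\sum_{r\le\bar r}f_{\mathbf m^{(r)}}(A)\,\ell_r+O(\log\log\rho).
\end{aligned}$$

The weights $\omega_{\mathbf m}=\mathbb E\sum_r\ell_r\mathbf 1\{\mathbf m^{(r)}=\mathbf m\}/\log\rho$ do not depend on $A$. By (8), their sum is at most $1+o(1)$. Passing to a subsequence, we find for each $\mathbf d\in T\mathcal D$ weights of sum at most one such that
$$d(A)\le\sum_{\mathbf m}\omega_{\mathbf m}f_{\mathbf m}(A)\qquad\text{for all }A.$$

Each $f_{\mathbf m}$ is nondecreasing, submodular and zero on the empty set. Its polymatroid $\{\mathbf d\ge0:d(A)\le f_{\mathbf m}(A)\text{ for all }A\}$ is $\mathcal P(\mathbf m)$. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids [18, Ch. 44]. Thus $\mathbf d\in\sum_{\mathbf m}\omega_{\mathbf m}\mathcal P(\mathbf m)$. Since each polytope contains the origin, the converse follows. ∎

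## Appendix B: Proof of Theorem 1, Achievability

Fix a profile with $n=|\mathbf m|\ge1$ and $D=T-n\ge1$. Keep only $m_k$ antennas of user $k$.

A *schedule* is a list $C_1,\dots,C_T$ of sets of active antennas. It is *admissible* if each set contains at most $L$ antennas of each user. Let $\mathcal X$ be the space of $n\times T$ matrices supported on the schedule. Let $\mathcal X_A$ be its subspace in which the rows of users outside $A$ vanish. Define $\mathrm{rk}_A$ as the largest rank, over $\mathbf H\in\mathbb C^{N\times n}$ and $\mathbf X\in\mathcal X$, of the linear map
$$\mathbb C^{N\times n}\times\mathcal X_A\ni(\mathbf H',\mathbf X')\longmapsto\mathbf H'\mathbf X+\mathbf H\mathbf X'. \tag{9}$$

### A. Ranks and Rates

The first lemma is a form of the Jacobian method for noncoherent channels; see [9].

**Lemma 2.** *Independent $\mathcal{CN}(0,\rho/L)$ symbols on an admissible schedule give*
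$$I(\mathbf X_A;\mathbf Y\mid\mathbf X_{A^c})\ge(\mathrm{rk}_A-Nn)\log\rho-o(\log\rho).$$
*In particular, if $\mathbf d\ge0$ and $\mathrm{rk}_A\ge Nn+d(A)$ for all nonempty $A$, then $\mathbf d\in T\mathcal D$.*

*Proof.* Write $\mathbf X=\sqrt\rho\,\mathbf X^\circ$ and $r=\mathrm{rk}_A$. Some $r\times r$ minor of the Jacobian of $(\mathbf H,\mathbf X_A^\circ)\mapsto\mathbf H\mathbf X^\circ$ is a nonzero polynomial in $(\mathbf H,\mathbf X^\circ)$. It is thus nonzero almost everywhere. For almost every $\mathbf X^\circ_{A^c}$, the corresponding $r$ entries of $\mathbf H\mathbf X^\circ$ therefore form a vector $\mathbf s$ with a conditional density $p$.

Condition on whether the event $E=\{p(\mathbf s)\le\beta\}$ occurs. Since the noise $\mathbf z$ has positive entropy,
$$h(\sqrt\rho\,\mathbf s+\mathbf z)\ge\Pr(E)\,\big[r\log\rho+\log(\Pr(E)/\beta)\big].$$
Divide by $\log\rho$, let $\rho\to\infty$, and then let $\beta\to\infty$. The other output entries contribute at least their noise entropy. Fatou's lemma now gives $h(\mathbf Y\mid\mathbf X_{A^c})\ge r\log\rho-o(\log\rho)$. By (5), $h(\mathbf Y\mid\mathbf X)\le Nn\log\rho+O(1)$. The last claim follows from (2). ∎

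The next lemma treats combinatorial shifting as a degeneration, an idea familiar from Schubert calculus [19].

**Lemma 3.** *Replacing two sets $C_s,C_t$ by $C_s\cup C_t$ and $C_s\cap C_t$ does not increase any $\mathrm{rk}_A$. Neither does permuting the slots or deleting antennas from a slot.*

*Proof.* The second statement is immediate. For the first, let $\mathbf E_\varepsilon$ send the unit row vector $\mathbf e_t$ to $\mathbf e_s+\varepsilon\mathbf e_t$ and fix the other unit vectors. For $\varepsilon\ne0$, right multiplication by $\mathbf E_\varepsilon$ preserves the rank of (9). It also preserves the space of allowed signals of each antenna, unless that antenna lies in $C_t\setminus C_s$.

Let $\tilde{\mathcal X}$ be the space of the new schedule. For a matrix in $\tilde{\mathcal X}$, let $\Phi_\varepsilon$ copy $\varepsilon$ times entry $s$ into entry $t$ in each row of $C_t\setminus C_s$. Then $\Phi_\varepsilon(\tilde{\mathcal X}_A)=\mathcal X_A\mathbf E_\varepsilon$ for every $A$ and every $\varepsilon\neq0$. For $\mathbf X\in\tilde{\mathcal X}$, the map
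$$(\mathbf H',\mathbf X')\mapsto\mathbf H'\Phi_\varepsilon(\mathbf X)+\mathbf H\Phi_\varepsilon(\mathbf X'),\qquad \mathbf X'\in\tilde{\mathcal X}_A,$$
therefore has rank at most the old $\mathrm{rk}_A$. This bound persists at $\varepsilon=0$, where $\Phi_0$ is the identity. ∎

### B. Construction of the Schedule

Call user $k$ *RF-limited* if $m_kD>LT-m_k$.

**Lemma 4.** *Assume that:*

*(i) all RF-limited users have the same $m_k$;*

*(ii) if $L=1$, then all $m_k\le2$, and $n\ge4$ whenever some $m_k=2$.*

*Then there are an admissible schedule and integers $u_{kt}\ge\min\{1,m_k\}$, $t\in[D]$, with the following properties. For each $k$, $\sum_tu_{kt}=b_k(\mathbf m)$. The totals $u_t=\sum_ku_{kt}$ differ by at most one. For all $A$,*
$$\mathrm{rk}_A\ge Nn+\sum_{t=1}^D\min\Big\{N,\sum_{k\in A}u_{kt}\Big\}. \tag{10}$$

*Proof.* Say that a schedule is in *pilot form* if it has $n$ pilot slots, one for each antenna alone, and $D$ data slots, where data slot $t$ contains $u_{kt}$ antennas of user $k$. Such a schedule satisfies (10). To check this, take $\mathbf X=[\mathbf I_n\ \mathbf 0]$ and a generic $\mathbf H$ in (9). By Lemma 3, it suffices to construct an admissible schedule that reduces to pilot form.

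*Step 1: The reduction.* Place pilot event $j\in[n]$ at time $j/n$ and data event $t\in[D]$ at time $t/D$. Order these $T$ events by time, with pilots first in a tie. The last event is data event $D$.

Maintain a set $B$, initially $C_1$. Each event except the last reads the next set $C$ of the schedule:

- A pilot event outputs $B\cap C$ and replaces $B$ by $B\cup C$.
- A data event outputs $B\cup C$ and replaces $B$ by $B\cap C$.

The last event outputs $B$. These are operations of Lemma 3, and they act separately on the antennas of each user.

A user with $m_k\le L$ keeps all its antennas active in every slot. They then appear in every output, so $u_{kt}=m_k$ and $\sum_tu_{kt}=b_k$. We give these antennas the pilot slots left over by the other users, and delete them from all other pilot slots. It remains to treat the users with $m_k>L$.

*Step 2: Assigning the pilots.* We round a network flow, in the manner of Baranyai [20]. Group the users by the value of $m_k$. For a group $\gamma$ of $g$ users with $m_k=\mu$, put $e=Ln-\mu$. Let $I_j=((j-1)/n,j/n)$ and $I'_t=((t-1)/D,t/D)$. The network is as follows.

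- Node $(\gamma,j)$ has supply $gL$. It has an arc to a pilot node $j$ that is shared by all groups. It also has an arc to node $(\gamma,t)$ whenever $I_j$ meets $I'_t$.
- Each pilot node has an arc of capacity one to a common sink, whose demand is the sum of $g\mu$ over the groups.
- Node $(\gamma,t)$ has an arc to a sink of demand $ge$ for group $\gamma$. This arc must carry between $\lfloor ge/D\rfloor$ and $\lceil ge/D\rceil$.

A fractional solution sends $g\mu/n$ from $(\gamma,j)$ to pilot node $j$, and $ge\,|I_j\cap I'_t|$ to $(\gamma,t)$. A feasible flow problem with integer data has an integer solution [18, Ch. 11]. In such a solution, group $\gamma$ owns $g\mu$ pilots, and no pilot has two owners.

For an event time $\tau$, or for $\tau=0$, let $F(\tau)$ be the total flow on those arcs $(\gamma,j)\to(\gamma,t)$ for which $I_j\cap I'_t$ lies to the left of $\tau$. Number the users of the group $k=0,\dots,g-1$, and put
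$$F_k(\tau)=\lfloor(F(\tau)+k)/g\rfloor .$$
These functions are nondecreasing, vanish at zero, and add up to $F$.

If the group owns $q_j$ of the first $j$ pilots, then $F_k(j/n)=jL+\lfloor(k-q_j)/g\rfloor$. Deal the group's pilots to its users in cyclic order, starting with user $0$. Let $p_{kj}\in\{0,1\}$ indicate that user $k$ gets pilot $j$. Each user gets $\mu$ pilots, and
$$F_k(\tfrac jn)-F_k(\tfrac{j-1}n)=L-p_{kj}, \tag{11}$$
$$F_k(\tfrac tD)-F_k(\tfrac{t-1}D)\in\{\lfloor e/D\rfloor,\lceil e/D\rceil\}. \tag{12}$$

For $L=1$ we also need that no user of a group gets two consecutive pilots. By (ii), there is at most one group. If $g\ge2$, the cyclic dealing ensures this. If $g=1$, use $F_0(\tau)=\lfloor(n-2)\tau\rfloor$ instead, and define $p_{0j}$ by (11). Since $n\ge4$, no two consecutive increments in (11) vanish.

*Step 3: Sizes of the data slots.* Note that $LD+e=LT-m_k$.

If user $k$ is RF-limited, then $\lceil e/D\rceil\le m_k-L$. Define $u_{kt}$ by
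$$u_{kt}=L+F_k(\tfrac tD)-F_k(\tfrac{t-1}D). \tag{13}$$
Then $L\le u_{kt}\le m_k$ and $\sum_tu_{kt}=LT-m_k$.

Otherwise $\lfloor e/D\rfloor\ge m_k-L$, and we put $u_{kt}=m_k$. Lower the increments of $F_k$ between consecutive event times, keeping them nonnegative, until (13) holds. Then (11) holds with "$\le$".

In both cases $\sum_tu_{kt}=b_k$. By (i), only one group has $u_{kt}$ varying with $t$. The bounds on its arcs show that the totals $u_t$ differ by at most one.

*Step 4: Choosing the antennas.* Fix a user $k$, and drop this index from $F_k$ and $p_{kj}$. After $j$ pilot events and $t$ data events, put
$$a=L+F(j/n)-F(t/D).$$
Just before pilot event $j$, with $t$ data events completed, (11) gives
$$a\ge p_j+F(j/n)-F(t/D)\ge p_j. \tag{14}$$
Just before data event $t$, with $j$ pilot events completed, we have $j/n\le t/D<(j+1)/n$. So (11) and (13) give
$$a=u_{kt}-\big(F(t/D)-F(j/n)\big)\in[u_{kt}-L,\ u_{kt}], \tag{15}$$
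with $a=u_{kD}$ at the last event. Since $a$ does not decrease at pilot events, $a\le m_k$ throughout.

Match the user's antennas to its $m_k$ pilots. Call an antenna *due* if its pilot is the user's next one. From now on, all sets refer to this user's antennas. Let $C_1$ be any $L$ antennas that include the due one. Choose the later sets as follows.

- *At pilot event $j$*, put $\min\{L-p_j,\,m_k-|B|\}$ antennas from outside $B$ into $C$. Give priority to the antenna that will be due after this event. If $p_j=1$, also put the antenna matched to pilot $j$ into $C$.
- *At data event $t<D$*, choose $O\supseteq B$ with $|O|=u_{kt}$, and $B'\subseteq B$ with $|B'|=u_{kt}-L$. Let $B'$ contain the due antenna only if $B'=B$. Put $C=O\setminus B'$. The output is $O$, and $B$ becomes $B\setminus B'$.

Every set $C$ has at most $L$ elements. We verify by induction over the events that these choices are possible and give the right outputs.

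The size of $B$ is always at least $a$, and it equals $a$ for an RF-limited user. Hence (15) shows that $O$ and $B'$ exist, and that the last output has size $u_{kD}$.

If $p_j=0$, the output of pilot event $j$ is empty. Let $p_j=1$. The due antenna was in $B$ initially if $j=1$. If $j>1$, it was in $B$ after pilot event $j-1$, because $L-p_{j-1}\ge1$. The data events since then could have removed it only by emptying $B$, which (14) excludes. So the output is exactly this antenna.

The outputs therefore give a schedule in pilot form. ∎

### C. Completion of the Proof

We show that $\mathcal P(\mathbf m)\subseteq T\mathcal D$ by induction on $n=|\mathbf m|$. If $n=0$ or $n=T$, the polytope is the origin. Otherwise, since $\mathcal D$ is convex, it suffices to treat a vertex $\mathbf d$.

Suppose that some user with $m_k\ge1$ has $d_k\le(m_k-1)(D+1)$. Then $\mathbf d$ stays in the polytope when $m_k$ is lowered by one, and the induction hypothesis applies. So assume that
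$$(m_k-1)(D+1)<d_k\le b_k(\mathbf m)\qquad\text{whenever }m_k\ge1. \tag{16}$$

An RF-limited user then has $(m_k-1)(D+1)<LT<m_k(D+1)$. This determines $m_k$, so (i) holds. If $L=1$ and $m_k=2$, then (16) gives $D+1<T-2$, that is, $n\ge4$.

Next suppose that $L=1$ and some $m_k\ge3$. Then (16) gives $2(D+1)<T-3$. Put $D'=\lfloor T/2\rfloor-1$ and $n'=T-D'$, so that $D<D'$ and $n'<n$. We have $nD\le n'D'$ and $T-3\le2D'\le T-2$. Hence $\mathbf d/D'$ lies in
$$\{\mathbf z:\ 0\le z_k\le\min\{m_k,2\},\ |\mathbf z|\le\min\{n',N\}\}.$$
The vertices $\mathbf z$ of this polytope are integral and satisfy $D'\mathbf z\in\mathcal P(\mathbf z)$. The induction hypothesis applies again.

In all remaining cases Lemma 4 applies. At a vertex, at most one coordinate lies strictly between its bounds. By (16), there are two possibilities.

1. *All $d_k=b_k$.* Then $\sum_tu_t\le ND$, so every $u_t\le N$. By (10), $\mathrm{rk}_A\ge Nn+d(A)$.
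2. *One user $\kappa$ has $\delta=b_\kappa-d_\kappa>0$, and $\sum_kd_k=ND$.* Here $\delta$ is an integer, and $\delta<D$ by (16). So $\delta$ of the totals $u_t$ equal $N+1$ and the others equal $N$. If $\kappa\notin A$, the truncation at $N$ in (10) loses nothing, because $u_{\kappa t}\ge1$. If $\kappa\in A$, it loses at most $\delta$. Again $\mathrm{rk}_A\ge Nn+d(A)$.

Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 3

We work in nats. Put $n=2\Lambda$, $D=T-n=n-2$, $P=\rho/L$ and $s=nP=2K\rho$. Write $\mathbf X=\sqrt P\,\mathbf X^\circ$. The reference symbols are known to all terminals and play the role of $U$ in (2).

The squared norm of a standard complex Gaussian vector of dimension $r$ has expected logarithm $\psi(r)\ge\ln(r-\frac12)$, where $\psi$ is the digamma function. By concavity of the logarithm,
$$\sum_{r=1}^a\psi(r)\ge\int_0^a\ln x\,dx=a\ln(a/e). \tag{17}$$
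In particular, Gram–Schmidt gives $\mathbb E\ln|\det\mathbf H|^2\ge n\ln(n/e)$.

*The matrices $\mathbf X^\circ_{J_i}$.* These matrices are $n\times n$. Expanding along row $i$ leaves the reference symbol times the determinant of the other rows on the silent window of antenna $i$. This window has $2\Lambda-1$ consecutive slots.

The other antenna of the same chain is active throughout the window. Each of the other $\Lambda-1$ chains switches once inside it, and the $j$-th switch comes after slot $2j-1$ or $2j$ of the window. So for each $j\in[\Lambda-1]$ there is a row that is active on at least the first $2j-1$ slots. Likewise, there is a row that is active on at least the last $2j-1$ slots. All these rows are distinct.

Keep only the first, or respectively the last, $\min\{2j-1,\Lambda-1\}$ entries of these rows. Keep only the middle entry of the fully active row. Setting the other entries to zero cannot increase $\mathbb E\ln|\det|^2$. This is because $\ln|\det|$ is subharmonic in each entry, and the entries are independent and circularly symmetric.

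What remains is a scalar block and two square blocks with nested row supports. In either square block, row $j$ has $\min\{j,\Lambda-j\}$ free dimensions orthogonal to the earlier rows. By (17) and the convexity of $a\ln a$,
$$\mathbb E\ln|\det\mathbf X^\circ_{J_i}|^2\ge2\psi(1)+2\sum_{j=1}^{\Lambda-1}\psi(\min\{j,\Lambda-j\})\ge2\psi(1)+D\ln\frac D{4e}. \tag{18}$$

*Part (a).* By (18), $\mathbf X_{J_i}$ is almost surely invertible, and so is $\mathbf H$. Without noise, (4) therefore has a unique solution, and $\mathbf w_i\mathbf H$ is the $i$-th unit vector. Hence $\hat{\mathbf x}_i=\mathbf x_i$.

*Part (b).* Given $U$, consider the map from $\mathbf H$ and the data symbols to $\mathbf H\mathbf X^\circ$. Both sides have complex dimension $n^2+nD=nT$. By part (a), the map is injective outside a null set.

Its differential is $\mathbf H(\mathbf A\mathbf X^\circ+\mathbf X')$, where $\mathbf A=\mathbf H^{-1}\mathbf H'$ and row $i$ of $\mathbf X'$ is supported outside $J_i$. The expression in parentheses decouples by rows. So the complex Jacobian determinant is
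$$\pm(\det\mathbf H)^D\prod_{i=1}^n\det\mathbf X^\circ_{J_i}.$$
Adding independent noise cannot lower entropy. A change of variables therefore gives
$$h(\mathbf Y\mid U)\ge nT\ln(\pi eP)+Dn\ln\frac ne+n\Big(2\psi(1)+D\ln\frac D{4e}\Big).$$
By Jensen's inequality, $h(\mathbf Y\mid\mathbf X)\le nT\ln(\pi e)+n^2\ln(1+s)$. Subtracting, and using $n\ln n-D\ln D\le2\ln n+2$, we obtain
$$\frac1nI(\mathbf X;\mathbf Y\mid U)\ge D\ln s-\Big[n\ln(1+1/s)+2\ln n+2+D\ln(4e^2)-2\psi(1)\Big].$$

If $s<2^7$, the claimed bound is negative and there is nothing to prove. If $s\ge2^7$, the bracket is at most $4.5(n-1)$ for all $n\ge4$. The sum rate $I(\mathbf X;\mathbf Y\mid U)/T$ is achievable. Since $n/T=\Lambda/(n-1)$, $D/(n-1)=1-2/T$ and $4.5<7\ln2$, the bound follows. ∎

## References

[1] A. Bereyhi, S. Asaad, B. Gäde, R. R. Müller, and H. V. Poor, "Detection of spatially modulated signals via RLS: Theoretical bounds and applications," arXiv:2011.06890, 2020.

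[2] R. Mesleh, H. Haas, S. Sinanovic, C. W. Ahn, and S. Yun, "Spatial modulation," *IEEE Trans. Veh. Technol.*, vol. 57, no. 4, 2008.

[3] B. Gäde, A. Bereyhi, S. Asaad, and R. R. Müller, "A fair comparison between spatial modulation and antenna selection in massive MIMO systems," arXiv:1904.01922, 2019.

[4] M. Di Renzo, D. De Leonardis, F. Graziosi, and H. Haas, "Space shift keying (SSK) MIMO with practical channel estimates," *IEEE Trans. Commun.*, vol. 60, no. 4, 2012.

[5] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 2, 2002.

[6] K.-H. Ngo, S. Yang, and M. Guillaud, "The optimal DoF for the noncoherent MIMO channel with generic block fading," arXiv:2009.11556, 2020.

[7] M. Fadel and A. Nosratinia, "Coherence disparity in broadcast and multiple access channels," arXiv:1607.07158, 2016.

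[8] K.-H. Ngo, S. Yang, and M. Guillaud, "The optimal DoF region for the two-user non-coherent SIMO multiple-access channel," arXiv:1806.04102, 2018.

[9] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490, 2013.

[10] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," arXiv:1206.5882, 2012.

[11] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," arXiv:1402.1298, 2014.

[12] J. Zhang, X. Yuan, and Y.-J. A. Zhang, "Blind signal detection in massive MIMO: Exploiting the channel sparsity," *IEEE Trans. Commun.*, 2018.

[13] Y. Xiong, W. Zhao, F. Liu, S. Jin, and J. Zhang, "Exact degrees of freedom of spatially sparse MIMO channels without prior CSI," arXiv:2609.07926, 2026.

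[14] T. Ding, X. Yuan, and S. C. Liew, "Sparsity learning-based multiuser detection in grant-free massive-device multiple access," *IEEE Trans. Wireless Commun.*, 2019.

[15] C. Marcott, "Basis shape loci and the positive Grassmannian," arXiv:1904.13361, 2019.

[16] S. H. Dau, W. Song, Z. Dong, and C. Yuen, "Balanced sparsest generator matrices for MDS codes," *Proc. IEEE ISIT*, 2013.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] A. Knutson, "Schubert calculus and shifting of interval positroid varieties," arXiv preprint, 2014.

[20] Zs. Baranyai, "On the factorization of the complete uniform hypergraph," in *Infinite and Finite Sets*. North-Holland, 1975.
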